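# Quadratic dependence on depth in the VC-dimension of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the VC-dimension of a wide neural network grows with its depth, for every piecewise rational activation function with at least two different pieces. With $W$ parameters and $L$ layers, the largest VC-dimension is $\Theta(W\log W)$ if the pieces are constant, $\Theta(WL\log W)$ if they are polynomials that are not all constant, and $\Theta(WL^2\log W)$ otherwise. The constants are universal, and the bounds hold at every sufficiently large fixed depth as $W\to\infty$. The quadratic case is new and includes softsign. Its lower bound also holds for the sigmoid, tanh, GELU, SiLU, softplus and ELU.

For piecewise polynomials of degree $d$, we show that the bound $O(WL\log W+WL^2\log d)$ of Bartlett, Harvey, Liaw and Mehrabian is attained up to a constant factor in a range where its second term dominates, already for $d=\lceil\log\log W\rceil$. For fixed $d$, we prove that no bit extraction argument can attain it.

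**Keywords:** VC-dimension, neural networks, depth, rational activation functions, bit extraction

## 1 Introduction

The number of examples needed to learn a class of classifiers is governed by its VC-dimension. For neural networks, a basic problem is to decide how much of this quantity is due to depth once the number of parameters is fixed.

**Definition 1** Write $\operatorname{sgn}(y)=\mathbf 1[y>0]$. A class $\mathcal F$ of real functions *shatters* a finite set if every $\{0,1\}$-labelling of the set equals $\operatorname{sgn}f$ for some $f\in\mathcal F$. Its *VC-dimension* is the supremum of the sizes of shattered sets. We write $V_\psi(W,L)$ for the largest VC-dimension of an architecture with activation function $\psi$, at most $W$ parameters and at most $L$ layers.

Bartlett, Harvey, Liaw and Mehrabian (2017) proved that for the ReLU this quantity is $\Theta(WL\log W)$, except in extremely deep and narrow networks. For piecewise polynomials of degree $d$ with boundedly many pieces, they proved

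$$V_\psi(W,L)=O(WL\log W+WL^2\log d).\tag{1}$$

They left open whether the quadratic term is real. It arises because a unit in layer $i$ has degree about $d^i$ in the parameters, and the counting argument pays the logarithm of this degree again in every layer. A matching construction must therefore build up a high degree once and then profit from all of it repeatedly. We give such a construction.

### 1.1 Our results

Logarithms are to base 2, and we set

$$\Lambda=\Lambda(W)=(\log\log W)^{1/4}.$$

A piecewise rational function has a *break* at $t$ if the rational functions describing it just left and just right of $t$ are different. Its *type* $\kappa$ is $0$ if all pieces are constant, $1$ if all are polynomials but not all are constant, and $2$ otherwise.

**Theorem 2 (Classification)** There is a universal constant $C$ with the following property. Let $\psi$ be piecewise rational of type $\kappa$, with a break. For all $W\ge W_0(\psi)$ and $C\le L\le\Lambda$,

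$$WL^\kappa\log W/C\ \le\ V_\psi(W,L)\ \le\ C\,WL^\kappa\log W .$$

Types 0 and 1 are essentially known, and our contribution is type 2. For example, softsign, $\psi(y)=y/(1+|y|)$, has VC-dimension $\Theta(WL^2\log W)$ in this range, which exceeds that of the ReLU by a factor of order $L$.

The lower bound does not need rationality. Call $\psi$ *curved* if on some open interval it is infinitely differentiable and is not a polynomial.

**Theorem 3 (Main lower bound)** There is a universal constant $C$ with the following property. Let $\psi$ be curved, and assume that either

(a) one of $\psi(y)$ and $\psi(y+1)-\psi(y)$ has distinct finite limits as $y\to\pm\infty$, or

(b) $\psi$ is piecewise rational with a break.

Then for all $W\ge W_0(\psi)$ and $C\le L\le W^{1/20}$,

$$V_\psi(W,L)\ \ge\ WL\min\{L,\Lambda\}\log W/C .$$

Case (a) covers the sigmoid, tanh, arctan, softplus, ELU, SiLU and GELU. To our knowledge, the best earlier lower bound for these functions at these depths was $\Omega(WL\log W)$, obtained by imitating the ReLU construction.

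The same method shows that both terms of (1) are needed.

**Theorem 4** There is a universal constant $C$ with the following property. Let $\psi_d(y)=\max\{0,y\}^d$. If $C\le L\le W^{1/20}$ and $\log\log W\le d\le W^{1/20}$, then

$$V_{\psi_d}(W,L)\ \ge\ WL\min\{\log W+L\log d,\ \Lambda\log W\}/C .$$

If moreover $L\log d\le\Lambda\log W$, then $V_{\psi_d}(W,L)=\Theta(WL\log W+WL^2\log d)$.

Theorems 3 and 4 are proved in Section 2 by bit extraction: many bits are stored in one real number, and a fixed network recovers any requested one. The degree in Theorem 4 grows, although slowly. The next result shows that bit extraction cannot avoid this.

**Theorem 5** Fix a piecewise polynomial activation function. If a network with $W$ parameters and $L$ layers computes $f:\mathbb R\to\mathbb R$, then $\mathbb R$ can be partitioned into $\mathcal N$ intervals on which $\operatorname{sgn}f$ is constant, where

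$$\log\mathcal N=O\!\left(L\log W+\frac{L^2}{\log(2+L/\log W)}\right).$$

The same bound applies to the number of bits that such a network can recover from one real number.

This improves the bound $O(L\log W+L^2)$ that follows from Bartlett et al. (2017, Theorem 14). The new bound is $o(L^2)$ whenever $L/\log W\to\infty$. The proof is in Section 3.

The upper bound needed for type 2 is a routine adaptation of known arguments, given in Section 4.

**Theorem 6 (Upper bound)** If $\psi$ is piecewise rational, with at most $p\ge1$ breakpoints and with numerators and denominators of degree at most $d\ge1$, then

$$V_\psi(W,L)=O\big(WL^2\log(Wd)+WL\log p\big).$$

**Remark 7** The quadratic law is proved only up to depth $\Lambda(W)$, which tends to infinity very slowly. This limit comes from the size bound in Theorem 13 below. We also do not determine the VC-dimension for a fixed polynomial degree when $L\gg\log W$, since Theorem 5 restricts only bit extraction.

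### 1.2 Related Work

For threshold units, the order $W\log W$ is due to Cover (1968), Baum and Haussler (1989) and Maass (1994). Bartlett, Maiorov and Meir (1998) used layer-by-layer counting and bit extraction to study the role of depth. Bartlett et al. (2017) sharpened both, extracting about $\log W$ bits per layer. For the sigmoid, Koiran and Sontag (1997) proved a lower bound $\Omega(W^2)$ using depth of order $W$, and Karpinski and Macintyre (1997) proved an upper bound $O(W^4)$.

Our lower bounds rest on one recent result in algebraic complexity. The real $\tau$-conjecture of Koiran (2011) asserted that a sum of products of sparse polynomials has only polynomially many real roots. Frijio (2026) gives a counterexample, in the form of a short expression for a real-rooted polynomial of the kind studied by Hutchinson (1923). That paper also points to related constructions by Gerko and by Claude (Anthropic). We use its theorem without reproving it. What we add is a way to apply the expression many times, at constant depth each time, to a single list of precomputed powers.

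The other tools are classical. Powers are obtained from finite differences as in Leshno et al. (1993), and ideal gates are replaced by limits of actual units as in Koiran and Sontag (1997). Theorem 5 uses the Wronskian criterion of Pólya (1922), which Koiran, Portier and Tavenas (2015) applied to arithmetic circuits. A quadratic bound on parallel bit extraction also appears in Mulmuley (1999).

### 1.3 Notation

We use the model of Bartlett et al. (2017). An architecture is a directed acyclic graph with one output unit. The parameters are a weight on each edge and a bias at each non-input node. The *net input* of a unit is the resulting affine function of its predecessors. Hidden units apply $\psi$ to it, and the output unit returns it unchanged. The layer of a unit is the length of a longest path ending there, so edges may skip layers.

A function is *piecewise rational* if $\mathbb R$ is a finite union of disjoint intervals, on each of which it equals a rational function without poles there. Single points count as intervals, and their pieces count as constants. The endpoints are the *breakpoints*. The *state* of a hidden unit records, for each breakpoint, whether its net input is smaller, equal or larger. The state of the output unit is defined likewise, with the single breakpoint $0$.

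Standard basis vectors are written $\mathbf e_j$. We put $y_+^e=y^e\operatorname{sgn}(y)$, also for $e=0$.

## 2 Proof of Theorems 3 and 4

The usual encoding stores data in the binary digits of a number $x$. Removing the digits already read is then a translation, after which previously computed powers of $x$ are hard to reuse. We store the data in the digits of $\log x$ instead. Removing digits becomes a multiplication, and

$$(cx)^e=c^e x^e$$

updates every stored power in constant depth, however large $e$ is.

The network first spends $O(L)$ layers computing selected powers of degree up to $d^{\Theta(L)}$. It then runs $\Theta(L)$ rounds, each of which reads $\Theta(L\log d)$ bits. A curved activation function lets us take $d$ to be a power of $W$.

We first reduce the task to a construction with ideal gates.

**Definition 8** A *$d$-circuit* is a network in which each hidden unit, called a gate, applies either $\operatorname{sgn}$ or a power $y\mapsto y^e$ with $1\le e\le d$. It is an *$m$-bit decoder* if it has inputs $(x,z)\in\mathbb R\times\mathbb R^m$ and there are numbers $x_\beta$, for $\beta\in\{0,1\}^m$, with the following property. On every input $(x_\beta,\mathbf e_j)$, no sign gate has net input zero and the output is $\beta_j-1/2$.

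Let $g$ be continuous on an open set $\Omega\subseteq\mathbb R$. We say that $\psi$ *imitates $g$ with $u$ units* if, on each compact subset of $\Omega$, the function $g$ is a uniform limit of $\psi$-networks with at most $u$ hidden units and at most two hidden layers. For $g=\operatorname{sgn}$ we take $\Omega=\mathbb R\setminus\{0\}$.

Imitations can be substituted into a circuit. Suppose that, on a compact set of inputs, the net input of every gate stays in an open set where that gate is continuous. These net inputs then range over compact sets, and we approximate each gate on a compact neighbourhood of its range. Induction in topological order, using uniform continuity, shows that all gate values converge uniformly as the approximation errors tend to zero. The affine output of each imitation is absorbed into later weights.

**Lemma 9**

(i) Suppose $\psi$ is infinitely differentiable on an open interval and is not a polynomial of degree less than $d$ there. Then it imitates $y^e$, for each $1\le e\le d$, with $d+1$ units in one hidden layer.

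(ii) The function $\psi_d$ imitates $\operatorname{sgn}$ with $d+1$ units.

(iii) If $\psi$ satisfies condition (a) of Theorem 3, or is piecewise rational of type 1 or 2 with a break, then it imitates $\operatorname{sgn}$ with a number of units depending only on $\psi$.

**Proof** For (i), choose $t$ in the interval with $\psi^{(e)}(t)\ne0$. By Taylor's theorem,

$$\frac{1}{h^e\psi^{(e)}(t)}\sum_{j=0}^e(-1)^{e-j}\binom ej\psi(t+jhy)\longrightarrow y^e\qquad(h\to0),$$

uniformly on compact sets.

For (ii), note that for $T>0$ the function

$$\frac1{e!}\sum_{j=0}^e(-1)^j\binom ej(Ty-j)_+^e\tag{2}$$

equals $0$ when $y<0$ and $1$ when $Ty>e$. Take $e=d$ and $T$ large.

For (iii) under condition (a), use an affine image of $\psi(Ty)$ or of $\psi(Ty+1)-\psi(Ty)$, and let $T\to\infty$.

Otherwise let $t$ be a break. Write the pieces to its left and right as $P_-/Q$ and $P_+/Q$, taking $Q=1$ in type 1. Let $\gamma(y-t)^e$ be the lowest nonzero term of $P_+-P_-$ at $t$, and put $\phi=Q\psi-P_-$. Then

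$$\frac{\phi(t+hy)}{\gamma h^e}\longrightarrow y_+^e\qquad(h\downarrow0),$$

uniformly on compact subsets of $\mathbb R\setminus\{0\}$. On any such subset, and for large $T$, expression (2) equals $\operatorname{sgn}(y)$ and all its arguments $Ty-j$ are nonzero. So it suffices to imitate $\phi$ on a punctured neighbourhood of $t$.

In type 1, part (i) applied to a piece of largest degree supplies $P_-$ in one layer. In type 2, part (i) supplies all powers. One layer then gives $P_-$, $Q$ and $\psi$, and a second gives $Q\psi=\frac14\big((Q+\psi)^2-(Q-\psi)^2\big)$. ∎

**Lemma 10** Suppose $\psi$ has a nonzero derivative at some point. Suppose also that it imitates, with $u$ units each, all gates of an $m$-bit decoder with $S$ gates and $\ell$ hidden layers. If $(uS+m+2)^2\le W/2$ and $2\ell+2\le L$, then

$$V_\psi(W,L)\ge mW/3 .$$

**Proof** By continuity there is $\delta>0$ such that, on all inputs $(x,\mathbf e_j)$ with $|x-x_\beta|\le\delta$, no sign gate has net input zero and the output is within $1/8$ of $\beta_j-1/2$. Substituting imitations gives a $\psi$-network $F$ with $\operatorname{sgn}F(x,\mathbf e_j)=\beta_j$ on all these inputs. It has at most $uS$ hidden units and $2\ell$ hidden layers, and hence at most $(uS+m+2)^2$ parameters.

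Put $P=\lfloor W/2\rfloor-1\ge W/3$. We shatter the points $(\mathbf e_i,\mathbf e_j)\in\mathbb R^P\times\mathbb R^m$. A labelling of them is a list $\beta^1,\dots,\beta^P\in\{0,1\}^m$. Choose $t$ with $\psi'(t)\ne0$. On input $(v,z)$, use one new unit to compute

$$\tilde x=\frac{\psi\big(t+h\sum_i x_{\beta^i}v_i\big)-\psi(t)}{h\psi'(t)},$$

and output $F(\tilde x,z)$. For small $h$, the input $v=\mathbf e_i$ gives $|\tilde x-x_{\beta^i}|\le\delta$, so the labelling is realized. The new unit costs one layer and $P+1$ parameters, and the architecture does not depend on the labelling. ∎

Suppose a circuit has computed bits $\beta_1,\dots,\beta_m$ as affine functions of its gates. One more layer turns it into a decoder, with output

$$-\tfrac12+\sum_{j=1}^m\operatorname{sgn}\big(\beta_j+z_j-\tfrac32\big).\tag{3}$$

We need two decoders. In both, $N=2^n$, and $\beta\in\{0,1\}^{Mn}$ is regarded as a list of integers $a_1,\dots,a_M\in\{0,\dots,N-1\}$. The first is the construction of Bartlett et al. (2017) in our terminology.

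**Lemma 11** For all $M,n\ge1$ there is an $Mn$-bit decoder with $M+1$ hidden layers and at most $2M2^n$ gates, all of which are sign gates.

**Proof** Put $x_\beta=\sum_s a_sN^{-s}+\frac12N^{-M}$. The number $y_s=N^sx_\beta-\sum_{i<s}a_iN^{s-i}$ lies strictly between $a_s$ and $a_s+1$. Layer $s$ consists of the gates $\operatorname{sgn}(y_s-l)$ for $1\le l<N$. Every function of $a_s$ is affine in their outputs. This provides the bits of $a_s$ and the inputs of the later layers. Finish with (3). ∎

The second decoder reads $n$ bits per round with only $2^{o(n)}$ gates, and it pays for the required degree only once.

**Theorem 12** There is a universal constant $C_1\ge1$ such that the following holds for all sufficiently large $n$, all integers $d\ge\ln n$ and all $M\ge1$. Some $d$-circuit is an $Mn$-bit decoder with at most

$$2\lceil n/\log d\rceil+4M+1\ \text{ hidden layers}\qquad\text{and}\qquad M\,2^{C_1n/(\log n)^{1/4}}\ \text{ gates.}$$

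Its proof uses the polynomial

$$G_n(X,Y)=\sum_{l=0}^{2^n-1}(-1)^lX^lY^{l^2}.$$

**Theorem 13 (Frijio, 2026, Theorem 1.1 and its proof)** For every sufficiently large $n$ there are integers $H\ge0$ and $k,r,t\ge1$, and polynomials $Q_{ij}\in\mathbb Q[X,Y]$ with at most $t$ monomials each, such that

$$Y^HG_n(X,Y)=\sum_{i=1}^k\prod_{j=1}^rQ_{ij}(X,Y).$$

Moreover $\log(krt)=O\big(n/(\log n)^{1/4}\big)$, $r\le\ln n$, and $\deg_XQ_{ij}<2^n$.

The last two bounds come from the proof rather than from the wording of the cited theorem. The reduction in its Section 5 stops at $r\le\ln n$ factors. Each monomial of a factor is, up to a scalar and a power of $Y$, a product of table entries (2.4) belonging to distinct vertices. The $X$-exponents of these entries occupy disjoint sets of the lowest $n$ binary positions, so their sum is less than $2^n$.

Rescalings of $G_n$ detect all the bits of an integer stored in an exponent. They also tolerate the perturbation caused by further data at smaller scales.

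**Lemma 14** Let $0<q\le1/16$, $a\in\{0,\dots,N-1\}$ and $0\le\theta\le1/4$, and put $x=q^{-2(a+\theta)}$. Then for $0\le j<n$,

$$(-1)^{\lfloor a/2^j\rfloor}\,G_n\big(q^{2^j-1}x,\ q^{2^j}\big)>0 .$$

**Proof** Write $a=2^jl_0+b$ with $0\le b<2^j$, and put $\eta=b+\theta-(2^j-1)/2$. Then $2|\eta|\le2^j-1/2$. The term of index $l$ is $(-1)^lq^{E(l)}$, where

$$E(l)=2^jl^2-2l(2^jl_0+\eta).$$

For every nonzero integer $h$,

$$E(l_0+h)-E(l_0)=2^jh^2-2h\eta\ \ge\ |h|/2 .$$

Relative to the term of index $l_0$, all other terms therefore have total absolute value at most $2\sum_{h\ge1}q^{h/2}\le2/3$. So the sum has the sign of that term. ∎

**Proof of Theorem 12** Take the expression from Theorem 13, and let $\mathcal E$ be the set of positive $X$-exponents occurring in its factors. Then $|\mathcal E|\le krt$, and every $e\in\mathcal E$ is less than $N$.

We multiply by means of the polarization identity

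$$y_1\cdots y_h=\frac1{2^hh!}\sum_{\sigma\in\{\pm1\}^h}\sigma_1\cdots\sigma_h\,(\sigma_1y_1+\dots+\sigma_hy_h)^h.\tag{4}$$

For $h\le\ln n$, this takes one layer and at most $n$ gates of a $d$-circuit.

*Encoding.* For $1\le s\le M$ define

$$q_s=16^{-(4N)^{M-s}},\qquad x_s=\prod_{i=s}^Mq_i^{-2a_i},$$

and let $x_\beta=x_1$. Since $q_i=q_s^{(4N)^{s-i}}$, we have

$$x_s=q_s^{-2(a_s+\theta_s)},\qquad 0\le\theta_s=\sum_{i>s}a_i(4N)^{s-i}\le\frac{N-1}{4N-1}\le\frac14 .\tag{5}$$

We maintain the following invariant: at the start of round $s$, every power $x_s^e$ with $e\in\mathcal E$ is an affine function of gates already computed. None of the weights will depend on $\beta$.

*Initial powers.* Each $e\in\mathcal E$ has at most $\lceil n/\log d\rceil$ digits in base $d$. Start from $y=1$, and for each digit $e'$, beginning with the most significant, replace $y$ by $y^dx_1^{e'}$. One layer computes the two powers, and a second multiplies them as a difference of two squares. Doing this in parallel for all $e$ establishes the invariant for $s=1$, using $2\lceil n/\log d\rceil$ layers and at most $4n|\mathcal E|$ gates.

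*Round $s$* has four layers.

1. For each $0\le j<n$, substitute $X=q_s^{2^j-1}x_s$ and $Y=q_s^{2^j}$ in Theorem 13. Every factor becomes an affine function of the stored powers. By (4), one layer of at most $n^2k$ gates gives all $n$ values of $Y^HG_n(X,Y)$.

2. Apply a sign gate to the negative of each value. By (5) and Lemma 14, the net inputs are nonzero and the outputs are the $n$ bits of $a_s$.

3. Divide the bit positions into $\rho=\lfloor\ln n\rfloor-1$ blocks of size at most $\lceil n/\rho\rceil$. For each block and each possible pattern on it, compute the indicator that $a_s$ has this pattern. The indicator is $\operatorname{sgn}(1/2-D)$, where the Hamming distance $D$ to the pattern is affine in the bits. This takes at most $\rho2^{\lceil n/\rho\rceil}$ gates.

4. Write $a_s=a_{s,1}+\dots+a_{s,\rho}$, where $a_{s,b}$ is the contribution of block $b$. For $s<M$ and $e\in\mathcal E$,
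$$x_{s+1}^e=x_s^e\prod_{b=1}^{\rho}q_s^{2ea_{s,b}}.$$
Each factor $q_s^{2ea_{s,b}}$ is a fixed linear combination of the indicators of block $b$. There are $\rho+1\le\ln n$ factors in all, so (4) restores the invariant with at most $n|\mathcal E|$ gates.

After round $M$ all bits of $\beta$ are available, and we finish with (3). The number of layers is as stated. The number of gates is at most

$$M\big(5n\,krt+n^2k+2n+\rho2^{\lceil n/\rho\rceil}\big)=M\,2^{O(n/(\log n)^{1/4})}.\qquad∎$$

It remains to choose the parameters.

**Lemma 15** There is a universal constant $c>0$ such that the following holds for all $W$ larger than a universal constant and $20\le L\le W^{1/20}$. Suppose $\psi$ has a nonzero derivative somewhere and imitates $\operatorname{sgn}$ with $u\le2W^{1/20}$ units. Then

$$V_\psi(W,L)\ge c\,WL\log W.\tag{6}$$

If $\psi$ also imitates $y,\dots,y^d$ with $u$ units each, where $d\ge\log\log W$, then

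$$V_\psi(W,L)\ge c\,WL\min\{\log W+L\log d,\ \Lambda\log W\}.\tag{7}$$

**Proof** Put $M=\lfloor L/20\rfloor\ge L/40$. For (6), use Lemma 11 with $n=\lfloor(\log W)/20\rfloor$. The decoder has $S\le2W^{1/10}$ gates and $M+1$ hidden layers, so Lemma 10 applies and gives $V_\psi(W,L)\ge MnW/3$.

If $L\log d<\log W$, then (7) follows from (6) after halving $c$. Otherwise put

$$n=\Big\lfloor\frac{\min\{L\log d,\ \Lambda\log W\}}{40C_1}\Big\rfloor .$$

Then $n\ge(\log W)/(40C_1)-1$ and $n\le\Lambda\log W$. For large $W$ this gives

$$\log n\ge\tfrac12\log\log W,\qquad \ln n\le\log\log W\le d .$$

Thus Theorem 12 applies, and $C_1n/(\log n)^{1/4}\le(\log W)/20$. Its decoder has

$$S\le W^{1/10},\qquad m=Mn\le W^{1/10},\qquad \ell\le2(L/40+1)+L/5+1=L/4+3 .$$

Both conditions of Lemma 10 hold, so $V_\psi(W,L)\ge MnW/3$. Since $L\log d\ge\log W$, this proves (7). ∎

For Theorem 3, take $d=\lfloor W^{1/20}\rfloor$. Parts (i) and (iii) of Lemma 9 verify the hypotheses of Lemma 15 once $W\ge W_0(\psi)$, and $\log d=\Theta(\log W)$.

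For Theorem 4, use parts (i) and (ii) of Lemma 9 instead. The hypothesis $C\le L\le W^{1/20}$ makes $W$ large enough, and the last assertion follows by comparing (7) with (1). ∎

## 3 Proof of Theorem 5

When the degree is fixed, all polynomials that can occur in a few consecutive layers lie in one space of small dimension, whatever the states of the units in those layers. We use this to pay for high degree only once per group of layers.

**Lemma 16** Let $E$ be a space of real univariate polynomials of dimension at most $K$ and degree at most $D$. There is a set $Z$ of at most $K^2D$ points such that every nonzero member of $E$ has at most $K-1$ zeros in any interval disjoint from $Z$.

**Proof** Take a basis $f_1,\dots,f_k$ of $E$. Each Wronskian $\operatorname{Wr}(f_1,\dots,f_j)$ is a nonzero polynomial of degree at most $jD$. Let $Z$ consist of their real zeros.

On an interval where none of these Wronskians vanishes, a nontrivial combination has at most $k-1$ zeros (Pólya, 1922). Indeed, divide the combination by $f_1$ and differentiate. The identity

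$$\operatorname{Wr}\big((f_2/f_1)',\dots,(f_j/f_1)'\big)=\operatorname{Wr}(f_1,\dots,f_j)/f_1^j$$

shows that the hypothesis passes to the $k-1$ new functions. Rolle's theorem and induction finish the proof. ∎

**Proof of Theorem 5** Let $\psi$ have at most $p\ge1$ breakpoints and degree at most $d\ge2$. Fix an integer $1\le s\le L$, and put $K=(W+2)^{d^s}$.

Let $I$ be an interval on which all units in layers $1,\dots,i$ have constant states. Their outputs on $I$ are polynomials of degree at most $d^i$. Put $s'=\min\{s,L-i\}$. Let $E$ be the span of all products of at most $d^{s'}$ factors, each of which is the input variable or one of these polynomials. Then $E$ contains the constants, has dimension at most $K$, and consists of polynomials of degree at most $d^L$.

Cutting $I$ at the points given by Lemma 16 produces at most $3K^2d^L$ intervals, counting single points. We now refine these through the next $s'$ layers.

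Consider an interval on which all states in layers before $i+l$ are constant, where $1\le l\le s'$. A net input in layer $i+l$ is there a polynomial of degree at most $d^{l-1}$ in the input and the outputs of the first $i$ layers. It therefore belongs to $E$, and so does its difference from any breakpoint. There are at most $Wp$ such differences. Each vanishes identically or has at most $K-1$ zeros in the interval. Hence one layer multiplies the number of intervals by at most $2WpK$.

Processing all layers in groups of $s$ gives

$$\mathcal N\le\big(3K^2d^L(2WpK)^s\big)^{\lceil L/s\rceil}.$$

For fixed $d$ and $p$, this means

$$\log\mathcal N=O\big(L^2/s+Ld^s\log W\big).$$

Put $\lambda=L/\log W$. If $\lambda\le d^4$, take $s=1$ to obtain $O(L\log W)$. Otherwise take $s=\lfloor\frac12\log_d\lambda\rfloor$ to obtain $O(L^2/\log\lambda+L^2/\sqrt\lambda)=O(L^2/\log\lambda)$.

Finally, suppose that $m$ fixed settings of the other inputs make the network return $m$ arbitrary bits encoded in one real input. The $m$ resulting partitions have a common refinement with at most $m\mathcal N$ intervals. Distinct bit strings must be encoded in distinct intervals, so $2^m\le m\mathcal N$ and $m=O(1+\log\mathcal N)$. ∎

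## 4 Proof of Theorem 6

We follow the counting method of Goldberg and Jerrum (1995) and Bartlett et al. (1998). The only change is that adding fractions multiplies their denominators, so one layer can multiply the degree by its width.

**Lemma 17 (Warren, 1968, in the form of Bartlett et al., 1998, Lemma 1)** Let $g_1,\dots,g_J$ be real polynomials of degree at most $\Delta\ge1$ in $W\le J$ variables. Then the vector $(\operatorname{sgn}g_1,\dots,\operatorname{sgn}g_J)$ takes at most $2(2eJ\Delta/W)^W$ values.

**Proof of Theorem 6** We may assume $L\le W$. Fix $m\ge W$ inputs, regard the parameters as variables, and put $\delta_i=(Wd+1)^{i-1}$.

Fix the states of all units in layers before $i$ on all $m$ inputs, and let $R$ be the set of parameter vectors producing these states. We claim that for each input there is a polynomial $D$, nonzero throughout $R$, such that every node before layer $i$ has output $A/D$ on $R$ for some polynomial $A$, with $\deg A,\deg D\le\delta_i-1$.

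This is clear for $i=1$. Assume it for $i$. A net input in layer $i$ has the form $B/D$ with $\deg B\le\delta_i$. Once its state is fixed, the unit applies a fixed piece $P/Q$, and its output is

$$\frac{D^dP(B/D)}{D^dQ(B/D)}.$$

This is a quotient of polynomials of degree at most $d\delta_i$, whose denominator is nonzero on the refined set. Multiply $D$ by these denominators for all units of layer $i$, of which there are at most $W$. The new common denominator and the corresponding numerators have degree at most $\delta_i-1+Wd\delta_i=\delta_{i+1}-1$. This proves the claim.

On $R$, the states in layer $i$ are determined by the values of $\operatorname{sgn}$ at the polynomials $\pm(B-tD)D$, where $t$ ranges over the breakpoints. There are at most $2mWp$ of these polynomials, each of degree at most $2\delta_L$. By Lemma 17, layer $i$ divides $R$ into at most $2(8emp\,\delta_L)^W$ parts.

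If the inputs are shattered, it follows that

$$2^m\le(16emp\,\delta_L)^{WL}.$$

Hence $m=O\big(WL\log(WLp\,\delta_L)\big)=O\big(WL^2\log(Wd)+WL\log p\big)$. ∎

## 5 Proof of Theorem 2

Take $W$ so large that the degree $d$ and the number $p$ of breakpoints of $\psi$ satisfy $d,p\le W$ and $\Lambda\log(d+1)\le\log W$.

*Type 2.* The function $\psi$ is curved. Theorem 3(b) gives the lower bound and Theorem 6 gives the upper bound.

*Type 1.* Lemma 9(iii) and (6) give the lower bound. The upper bound of Bartlett et al. (2017, Theorem 6) is $O(WL\log(pW)+WL^2\log d)$, which is $O(WL\log W)$ for $L\le\Lambda$.

*Type 0.* The same theorem gives the upper bound $O(W\log(pW))$. For the lower bound, Maass (1994) constructed threshold networks of constant depth and VC-dimension $\Omega(W\log W)$. For each labelling of a shattered set, adjust the biases so that no net input is zero on that set. If $t$ is a break of $\psi$ and $h>0$ is small enough, then $\psi(t+hy)$ is a nonconstant affine function of $\operatorname{sgn}(y)$ on the finitely many net inputs that occur. So each threshold unit can be replaced by one $\psi$-unit. ∎

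## References

P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. arXiv:1703.02930, 2017. Theorem numbers refer to the arXiv version.

P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation* 1, 1989.

T. M. Cover. Capacity problems for linear machines. In *Pattern Recognition*, 1968.

D. Frijio. A disproof of the $\tau$-conjecture for Newton polygons. arXiv:2612.49731, 2026.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

J. I. Hutchinson. On a remarkable class of entire functions. *Transactions of the AMS* 25, 1923.

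M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences* 54, 1997.

P. Koiran. Shallow circuits with high-powered inputs. In *Innovations in Computer Science*, 2011.

P. Koiran, N. Portier and S. Tavenas. A Wronskian approach to the real $\tau$-conjecture. *Journal of Symbolic Computation* 68, 2015.

P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences* 54, 1997.

M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation* 6, 1994.

K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing* 28, 1999.

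G. Pólya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the AMS* 24, 1922.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133, 1968.
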